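\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{proposition}
\newtheorem*{informal}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Kernel Drift in Collegial Ensembles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collegial ensemble is a normalized sum of $m$ networks of width $n$ that are trained together. The main theorem of Littwin et al.\ states that its Neural Tangent Kernel (NTK) moves by $\cO_p(1/(mn))$ under gradient flow. Their derivation expands the kernel to all orders in time, assumes an exchange of limits, and takes the dependence on $n$ from a conjecture. We give a short, unconditional proof that differentiates in time once. It holds at any fixed depth, for any finite dataset, and uniformly over all $m,n\ge1$. The activation need not be analytic, but it and its derivatives must grow at most polynomially. The original statement has no growth condition, and we show by an example that it is false without one.
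\end{abstract}

\section{Introduction}

Wide neural networks are easy to analyze largely because their NTK hardly changes during training \cite{jacot,lee}. Littwin, Myara, Sabah, Susskind, Zhai and Golan \cite{ce} observed that multiplicity has the same effect as width, and costs fewer parameters. They add up $m$ independently initialized copies of a network of width $n$, divide by $\sqrt m$, and call the result a collegial ensemble. Their main theorem concerns the NTK $\cK^e$ of this model.

\begin{informal}[Informal, {\cite[Theorem 1]{ce}}]
Over any fixed period of gradient flow on the $L_2$ loss, $\cK^e$ changes by $\cO_p\big(1/(mn)\big)$.
\end{informal}

The argument in \cite{ce} writes $\cK^e$ as a Taylor series in time and enumerates the terms of every derivative. It leaves two steps open. The factor $1/n$ in each term is taken from a conjecture of Dyer and Gur-Ari \cite{dyer}, and the series is assumed to commute with the limit of large $m$ and $n$.

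Our proof needs only the first time derivative. With $r_\nu$ the residual on the $\nu$-th training example, each entry of the kernel satisfies
\begin{equation}\label{eq:velocity}
\frac{d}{dt}\cK^e=-\frac{\mu}{mn}\sum_{\nu}r_\nu\,g^e_\nu ,
\end{equation}
where $\mu$ is the learning rate and \emph{$g_\nu^e$ is a function of the same kind as the output of the ensemble}. Like the output, it has mean zero by a sign symmetry, and its gradient has size $\cO(1)$ near initialization. The Gaussian Poincar\'e inequality then shows that it is $\cO(1)$ at initialization. It stays $\cO(1)$ because the weights move a bounded distance.

We make two contributions:
\begin{enumerate}
\item We prove the rate $1/(mn)$ for all $m,n\geq 1$, with no logarithmic loss. The only outside inputs are Gaussian integration by parts, the Poincar\'e inequality, and the standard bound on the norm of a Gaussian matrix.
\item We supply a growth condition on the activation, and show that analyticity alone is not enough.
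\end{enumerate}

Sec.~\ref{sec:ce} defines the model and states three lemmas about a single network. Sec.~\ref{sec:dyn} states the theorem and the counterexample, and Sec.~\ref{sec:related} discusses earlier work. The complete proof of the theorem is in Appendix~\ref{app:proofs}.

\section{Collegial Ensembles}\label{sec:ce}

We use the fully connected, constant width model of \cite{ce}. A network with $L$ hidden layers has weights $\theta=(U,W_2,\dots,W_L,a)$, where $U\in\R^{n\times n_0}$, $W_l\in\R^{n\times n}$ and $a\in\R^n$. At initialization all weights are independent standard normal variables. Writing $A_l=W_l/\sqrt n$, the network computes
\begin{equation}\label{eq:net}
z^1=\phi\big(\sqrt{2/n_0}\,Ux\big),\qquad z^l=\phi\big(\sqrt2\,A_lz^{l-1}\big),\qquad \cF_n(x,\theta)=\frac{a^\top z^L}{\sqrt n}.
\end{equation}
Its NTK is $\cK_n(x,x';\theta)=\nabla_\theta\cF_n(x,\theta)\cdot\nabla_\theta\cF_n(x',\theta)$. The ensemble has weights $\Theta=(\theta_1,\dots,\theta_m)$, with independently initialized members. Its output and its NTK are
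\begin{equation}\label{eq:ens}
\cF^e(x,\Theta)=\frac1{\sqrt m}\sum_{j=1}^m\cF_n(x,\theta_j),\qquad
\cK^e(x,x';\Theta)=\frac1m\sum_{j=1}^m\cK_n(x,x';\theta_j).
\end{equation}

Call a smooth function $\psi:\R^k\to\R$ \emph{tame} if $\psi$ and each of its partial derivatives, of any order, is bounded in absolute value by some polynomial. We assume that $\phi$ is tame. This covers $\tanh$, the sigmoid, erf, softplus, GELU, SiLU, the sine, and all polynomials.

Constants in $\cO(\cdot)$ never depend on $m$ or $n$. The symbol $\|\cdot\|$ denotes the Euclidean norm, also for $\theta$ and $\Theta$, and $\|\cdot\|_{\rm op}$ denotes the operator norm. For $u,v\in\R^n$ we write $uv$ for the coordinatewise product and $\av v=\frac1n\sum_iv_i$ for the average.

\paragraph{Features and observables.}
To avoid writing out derivatives of the network, we work with a class of functions that contains every quantity we need. It is a small fragment of the tensor program language \cite{yang}. A \emph{feature} is a map $\theta\mapsto v(\theta)\in\R^n$ given by a finite formula, the same for all $n$, built by three rules:
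\begin{enumerate}
\item[(F1)] The vector $a$ and the columns of $U$ are features. We call them the \emph{vector blocks} of $\theta$.
\item[(F2)] If $v^1,\dots,v^k$ are features and $\psi$ is tame, then $\psi(v^1,\dots,v^k)$, applied coordinatewise, is a feature.
\item[(F3)] If $w$ is a feature, so are $A_lw$ and $A_l^\top w$.
\end{enumerate}
Rule (F2) includes sums, products and the constant vector $\mathbf 1$. An \emph{observable} is a polynomial in finitely many averages $\av v$ of features, with coefficients independent of $n$. For observables $s,s'$ define
\[
[s,s']=n\,\nabla_\theta s\cdot\nabla_\theta s'.
\]
For a fixed input $x$, the function $f_x=\av{az^L}$ is an observable, and
\begin{equation}\label{eq:dictionary}
\cF_n(x,\cdot)=\sqrt n\,f_x,\qquad \cK_n(x,x';\cdot)=[f_x,f_{x'}].
\end{equation}

Each of the following lemmas is proved by a short induction over (F1)--(F3).

\begin{restatable}[Closure]{lemma}{lemclosure}\label{lem:closure}
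If $s$ and $s'$ are observables, so is $[s,s']$.
\end{restatable}

\begin{restatable}[Moments at initialization]{lemma}{leminit}\label{lem:init}
For every feature $v$ and every $p\ge1$, we have $\max_i\E|v_i(\theta)|^p=\cO(1)$.
\end{restatable}

\begin{restatable}[Moments near initialization]{lemma}{lemball}\label{lem:ball}
For every observable $s$ and every fixed $R\ge0$,
\[
\E\sup_{\|\theta'-\theta\|\le R}|s(\theta')|=\cO(1).
\]
\end{restatable}

\section{Ensemble Dynamics}\label{sec:dyn}

Fix a dataset $\{(x_\nu,y_\nu)\}_{\nu=1}^N$ and a learning rate $\mu>0$. The residual $r(t)\in\R^N$, the loss and the gradient flow are
\[
r_\nu(t)=\cF^e(x_\nu,\Theta_t)-y_\nu,\qquad \cL_t=\tfrac12\|r(t)\|^2,\qquad \dot\Theta_t=-\mu\nabla_\Theta\cL_t .
\]

\begin{restatable}[Kernel drift]{theorem}{thmmain}\label{thm:main}
Let $\phi$ be tame. Fix the depth, the dataset, the learning rate, two inputs $x,x'$ and a time $T<\infty$. For every $\varepsilon>0$ there is a constant $C$ such that, for all $m,n\ge1$,
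\[
\mathbb P\Big(\sup_{0\le t\le T}\big|\cK^e(x,x';\Theta_t)-\cK^e(x,x';\Theta_0)\big|>\frac{C}{mn}\Big)\le\varepsilon .
\]
\end{restatable}

Applied to the $N^2$ pairs of training inputs, this gives $\cK^e(\Theta_t)-\cK^e(\Theta_0)=\cO_p(1/(mn))$, the conclusion of \cite[Theorem 1]{ce}. No relation between $m$ and $n$ is imposed. The theorem thus covers a single wide network, a large ensemble of fixed width, and every regime in between.

In \cite{ce} the activation is only required to be analytic. Analyticity is used there to form the Taylor series, and plays no part in our proof. Some restriction on growth, however, is needed for the statement to be true.

\begin{restatable}[Analyticity is not enough]{proposition}{propcounter}\label{prop:counter}
Let $\phi(w)=e^{w^2/8}$ and $L=n_0=\mu=1$, and train on the single example $(x,y)=(1/\sqrt2,0)$. Along any sequence with $mn\to\infty$, the bound $\cK^e(\Theta_t)-\cK^e(\Theta_0)=\cO_p(1/(mn))$ fails for at least one of $t=1$ and $t=2$.
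\end{restatable}

The proof is in Appendix~\ref{app:counter}. Theorem~\ref{thm:main} does not depend on it.

\section{Related Work}\label{sec:related}

The constancy of the NTK at infinite width is due to \cite{jacot}. In \cite{lee,chizat,liu}, the drift is controlled through derivative bounds on a ball around the initial weights, which for wide networks gives a rate of about $n^{-1/2}$. Lemma~\ref{lem:ball} follows this approach. The rate $1/n$ was derived in \cite{dyer} from a conjecture on correlation functions and an exchange of limits, and the conjecture was proved for polynomial activations in \cite{aitken}.

The closest rigorous result we know is that of Huang and Yau \cite{huang}, who estimate a hierarchy of higher order kernels along the flow. For a single network they obtain the rate $(\log n)^C/n$, assuming bounded derivatives of $\phi$ and a linear independence condition on the inputs. Their estimates also reach times that grow with $n$, which we do not consider. For $m=1$, Eq.~\ref{eq:velocity} is one equation of the hierarchy in \cite{dyer,huang}, and both papers use the fact that the kernels of odd order vanish at leading order.

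The class of features comes from Yang's tensor programs \cite{yang}. Lemma~\ref{lem:closure} is a form of the known fact that backpropagation through a program is again a program \cite{yanglittwin}. Lemma~\ref{lem:init}, and the idea of proving it for all derivatives at once, come from the moment bounds of Golikov and Yang \cite{golikov}. We prove the Gaussian case in full. Tensor programs are also used in \cite{shemur} to bound contractions of network derivatives at initialization and to relate them to linearization. What we add is the reduction of the drift to a single gradient bound through the Poincar\'e inequality. This step produces the factors $1/m$ and $1/n$ together, and makes the rest of the hierarchy unnecessary.

\section{Conclusion}

The velocity of the ensemble kernel is $1/(mn)$ times a sum of residuals, each multiplied by a function that obeys the same estimate as the ensemble output. This gives the theorem of \cite{ce} without an expansion in time, an exchange of limits or a conjecture. The result holds for all tame activations, and can fail for analytic activations that grow quickly.

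\begin{thebibliography}{99}
\small
\bibitem{aitken} K.~Aitken and G.~Gur-Ari. On the asymptotics of wide networks with polynomial activations. arXiv:2006.06687, 2020.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{chizat} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{dyer} E.~Dyer and G.~Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.
\bibitem{golikov} E.~Golikov and G.~Yang. Non-Gaussian tensor programs. \emph{NeurIPS}, 2022.
\bibitem{huang} J.~Huang and H.-T.~Yau. Dynamics of deep neural networks and neural tangent hierarchy. arXiv:1909.08156, 2019.
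\bibitem{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. arXiv:1806.07572, 2018.
\bibitem{lee} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. arXiv:1902.06720, 2019.
\bibitem{ce} E.~Littwin, B.~Myara, S.~Sabah, J.~Susskind, S.~Zhai and O.~Golan. Collegial ensembles. arXiv:2006.07678, 2020.
\bibitem{liu} C.~Liu, L.~Zhu and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. arXiv:2010.01092, 2020.
\bibitem{shemur} O.~Shem-Ur, K.~Cohen, A.~Orly and Y.~Oz. Weak correlations as the underlying principle for linearization of gradient-based learning systems. arXiv:2401.04013, 2024.
\bibitem{yang} G.~Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.
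\bibitem{yanglittwin} G.~Yang and E.~Littwin. Tensor programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Lemmas 1--3 and Theorem 1}\label{app:proofs}

We use three standard facts.
\begin{itemize}
\item \emph{Integration by parts.} If $g$ is a tame function of independent centered Gaussian variables and $X$ is one of them, then $\E[Xg]=\operatorname{Var}(X)\,\E[\partial g/\partial X]$.
\item \emph{Poincar\'e inequality} \cite[Theorem 3.20]{blm}. If $g$ is a tame function of a standard normal vector, then $\operatorname{Var}(g)\le\E\|\nabla g\|^2$.
\item \emph{Matrix norm} \cite[Theorem II.13]{ds}. For $u>0$ we have $\mathbb P(\|A_l\|_{\rm op}>2+u)\le e^{-nu^2/2}$. Hence every moment of $\|A_l\|_{\rm op}$ is $\cO(1)$.
\end{itemize}
For fixed $n$, observables and coordinates of features are tame functions of $\theta$. The first two facts therefore apply to them, and to their products and derivatives.

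\lemclosure*
\begin{proof}
For features $u,v$ put $G(u,v)=\sum_iu_i\nabla_\theta v_i$. We claim that each vector block of $G(u,v)$ is a feature, and that each block $W_l$ is a finite sum of matrices $\xi\eta^\top/\sqrt n$ with $\xi,\eta$ features. We induct on $v$, for all $u$ at once.

(F1) Here $G(u,v)$ equals $u$ in one vector block and vanishes elsewhere.

(F2) By the chain rule, $G(u,v)=\sum_\kappa G\big(u\,\partial_\kappa\psi(v^1,\dots,v^k),\,v^\kappa\big)$.

(F3) By the product rule, $G(u,A_lw)$ is $G(A_l^\top u,w)$ plus $uw^\top/\sqrt n$ in block $W_l$. Likewise $G(u,A_l^\top w)$ is $G(A_lu,w)$ plus $wu^\top/\sqrt n$ in block $W_l$. This proves the claim.

Now $[\av v,\av{v'}]=\frac1nG(\mathbf 1,v)\cdot G(\mathbf 1,v')$. In this inner product the vector blocks contribute terms $\av{\xi\xi'}$, and the matrix blocks contribute terms $\av{\xi\xi'}\av{\eta\eta'}$. So it is an observable. The chain rule extends this to polynomials in averages.
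\end{proof}

\leminit*
\begin{proof}
The entries of $A_2,\dots,A_L$ are independent $\mathcal N(0,1/n)$ variables. Let $\partial^\alpha$ denote a partial derivative of order $|\alpha|\geq0$ with respect to these entries. We prove by induction on $v$ that, for all fixed $p$ and $D$,
\[
\max_i\max_{|\alpha|\le D}\E|\partial^\alpha v_i|^p=\cO(1).
\]

(F1) The coordinate $v_i$ is standard normal and does not depend on the $A_l$.

(F2) By the chain rule, $\partial^\alpha v_i$ is a sum of $\cO(1)$ products. Each consists of a derivative of $\psi$, which is polynomially bounded in $v^1_i,\dots,v^k_i$, and at most $D$ factors $\partial^\beta v^\kappa_i$. Apply H\"older's inequality.

(F3) Let $v=Aw$, where $A$ is $A_l$ or $A_l^\top$, and put $b=\partial^\alpha w$. By the product rule, $\partial^\alpha v_i$ equals $\sum_kA_{ik}b_k$ plus at most $D$ terms $\partial^\beta w_k$. The latter are covered by the induction hypothesis. For the sum, we may take $p$ to be an even integer and expand:
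\[
\E\Big(\sum_kA_{ik}b_k\Big)^p=\sum_{k_1,\dots,k_p}\E\big[A_{ik_1}\cdots A_{ik_p}\,b_{k_1}\cdots b_{k_p}\big].
\]
Suppose that $(k_1,\dots,k_p)$ has $d$ distinct values, of which $q$ occur exactly once, so that $p-q\ge2(d-q)$. Integrate by parts in the $q$ corresponding entries of $A$. The term becomes
\[
n^{-q}\,\E\big[P\cdot\partial^\gamma(b_{k_1}\cdots b_{k_p})\big],\qquad|\gamma|=q,
\]
where $P$ is the product of the other $p-q$ entries. The $L^2$ norm of $P$ is $\cO(n^{-(p-q)/2})$. That of the second factor is $\cO(1)$, by the product rule, H\"older's inequality and the induction hypothesis. So the term is $\cO(n^{-d})$. There are $\cO(n^d)$ tuples with $d$ distinct values, and the total is $\cO(1)$.
\end{proof}

\lemball*
\begin{proof}
Call a random variable $X\ge0$, depending on $n$, \emph{moderate} if $\E X^p=\cO(n)$ for every $p\ge1$. Sums of moderate variables are moderate, and so are products, by Cauchy--Schwarz. The norm $\|A_l\|_{\rm op}$ is moderate. So is $\|v(\theta)\|_\infty$ for every feature $v$, by Lemma~\ref{lem:init} and $\|v\|_\infty^p\le\sum_i|v_i|^p$. We show by induction that
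\[
\delta(v)=\sup_{\|\theta'-\theta\|\le R}\|v(\theta')-v(\theta)\|
\]
is moderate as well.

(F1) Here $\delta(v)\le R$.

(F2) The mean value theorem in each coordinate gives, for an integer $c$ depending only on $\psi$,
\[
\delta(v)\le c\Big(1+\sum_\kappa\big(\|v^\kappa(\theta)\|_\infty+\delta(v^\kappa)\big)\Big)^c\sum_\kappa\delta(v^\kappa).
\]

(F3) With primes denoting values at $\theta'$, write $A'w'-Aw=A'(w'-w)+(A'-A)w$. Since $\|A'-A\|_{\rm op}\le R/\sqrt n$ and $\|w\|\le\sqrt n\|w\|_\infty$,
\[
\delta(Aw)\le(\|A\|_{\rm op}+R)\,\delta(w)+R\,\|w(\theta)\|_\infty .
\]
This completes the induction.

On the ball we have $|\av{v(\theta')}|\le|\av{v(\theta)}|+\delta(v)/\sqrt n$. For $p\ge2$, the first term has $p$-th moment $\cO(1)$ by Lemma~\ref{lem:init}, and the second has $p$-th moment $\cO(n^{1-p/2})=\cO(1)$. H\"older's inequality now gives the lemma for every polynomial in averages.
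\end{proof}

\thmmain*
\begin{proof}
\textbf{Step 1: one estimate.} For an observable $s$, put $s^e(\Theta)=\sqrt{n/m}\,\sum_{j}s(\theta_j)$. We claim that if $\E s=0$ for all $n$, then for every fixed $R$
\begin{equation}\label{eq:key}
\E\sup_{\|\Theta-\Theta_0\|\le R}s^e(\Theta)^2=\cO(1).
\end{equation}
Let $\Lambda$ be the supremum over this ball of $\|\nabla s^e(\Theta)\|^2=\frac1m\sum_j[s,s](\theta_j)$. On the ball each $\theta_j$ is within $R$ of its initial value, so $\E\Lambda=\cO(1)$ by Lemmas~\ref{lem:closure} and~\ref{lem:ball}. The Poincar\'e inequality gives $\E\,s^e(\Theta_0)^2\le\E\Lambda$, and on the ball $|s^e(\Theta)|\le|s^e(\Theta_0)|+R\sqrt\Lambda$. This proves Eq.~\ref{eq:key}.

We apply it to the observables
\[
f_{x_\nu}\qquad\text{and}\qquad g_\nu=\big[f_{x_\nu},[f_x,f_{x'}]\big].
\]
Both have mean zero. Indeed, the reflection $a\mapsto-a$ preserves the law of $\theta$ and changes the sign of every $f_x$. It is orthogonal, so it commutes with $[\cdot,\cdot]$. Hence it also changes the sign of $g_\nu$.

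\smallskip
\textbf{Step 2: the weights move a bounded distance.} Since $\dot\cL_t=-\|\dot\Theta_t\|^2/\mu$, we have
\begin{equation}\label{eq:energy}
\|r(t)\|\le\|r(0)\|,\qquad
\|\Theta_t-\Theta_0\|^2\le t\int_0^t\|\dot\Theta_\tau\|^2d\tau\le\mu t\,\|r(0)\|^2 .
\end{equation}
In particular the flow exists for all time. By Eq.~\ref{eq:dictionary}, $r_\nu(0)=f^e_{x_\nu}(\Theta_0)-y_\nu$. So Eq.~\ref{eq:key} gives a constant $B$, independent of $m$ and $n$, such that $\|r(0)\|\le B$ with probability at least $1-\varepsilon/2$. On this event, $\Theta_t$ stays within $R=B\sqrt{\mu T}$ of $\Theta_0$ for $t\le T$.

\smallskip
\textbf{Step 3: differentiate once.} Each member follows $\dot\theta_j=-\mu\sqrt{n/m}\,\sum_\nu r_\nu\nabla f_{x_\nu}(\theta_j)$. By Eqs.~\ref{eq:ens} and~\ref{eq:dictionary},
\[
\frac d{dt}\cK^e(x,x';\Theta_t)=\frac1m\sum_j\nabla[f_x,f_{x'}](\theta_j)\cdot\dot\theta_j=-\frac{\mu}{mn}\sum_\nu r_\nu(t)\,g_\nu^e(\Theta_t),
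\]
which is Eq.~\ref{eq:velocity}. On the event of Step 2, therefore,
\[
\sup_{t\le T}\big|\cK^e(x,x';\Theta_t)-\cK^e(x,x';\Theta_0)\big|\le\frac{\mu TB}{mn}\sum_{\nu=1}^N\ \sup_{\|\Theta-\Theta_0\|\le R}|g^e_\nu(\Theta)| .
\]
By Eq.~\ref{eq:key} and Markov's inequality, the last sum is at most a constant with probability at least $1-\varepsilon/2$.
\end{proof}

\section{Proof of Proposition 1}\label{app:counter}

\propcounter*
\begin{proof}
The ensemble consists of $M=mn$ neurons $(a_i,w_i)$. Its output and kernel are
\[
F=\frac1{\sqrt M}\sum_ia_i\phi(w_i),\qquad K=\frac1M\sum_ik(a_i,w_i),\qquad k(a,w)=\phi(w)^2+a^2\phi'(w)^2 .
\]
Since $\E k<\infty$, we have $K_0=\cO_p(1)$, and $F_0$ converges in law to a nondegenerate normal variable. Along the flow $F_t=F_0\exp(-\int_0^tK_\tau d\tau)$. Hence $\sigma_t=-\int_0^tF_\tau d\tau$ is almost surely strictly monotone, and we may use it as the time variable. Then
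\[
\frac{d^2K}{d\sigma^2}=\frac1{M^2}\sum_i(\Gamma^2k)(a_i,w_i),\qquad\Gamma=\phi\,\partial_a+a\phi'\,\partial_w .
\]
Direct differentiation gives
\[
\Gamma^2k=4\phi^2\phi'^2+a^2\big(14\phi\phi'^2\phi''+4\phi'^4\big)+a^4\big(4\phi'^2\phi''^2+2\phi'^3\phi'''\big).
\]
Every term is nonnegative, because $\phi,\phi''>0$ and $\phi'\phi'''\ge0$. So $\Gamma^2k\ge4\phi^2\phi'^2=h$, where $h(w)=\frac14w^2e^{w^2/2}$. For $t\le2$ it follows that
\begin{equation}\label{eq:convex}
\frac{d^2K}{d\sigma^2}\ge\frac{\lambda_M}M,\qquad\lambda_M=\min_{t\le2}\frac1M\sum_ih(w_i(t)).
\end{equation}

We first show that $\lambda_M\to\infty$ in probability. Eq.~\ref{eq:energy} holds for any smooth $\phi$, and gives $\frac1M\sum_i|w_i(t)-w_i(0)|\le\sqrt{2/M}\,|F_0|=o_p(1)$ for $t\le 2$. For each $H$ the function $\min(h,H)$ is Lipschitz, so the law of large numbers yields $\lambda_M\ge\E\min(h,H)-o_p(1)$. Since $h$ has infinite Gaussian mean, the claim follows on letting $H\to\infty$.

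Now suppose that $K_1-K_0$ and $K_2-K_0$ are both $\cO_p(1/M)$. As $K$ is convex in $\sigma$, its maximum over $t\le2$ is $K^*=\max(K_0,K_2)=\cO_p(1)$. The gaps $d_1=|\sigma_1|$ and $d_2=|\sigma_2-\sigma_1|$ are at least $|F_0|e^{-2K^*}$, so $1/d_1$ and $1/d_2$ are $\cO_p(1)$. By Eq.~\ref{eq:convex}, the second divided difference of $K$ satisfies
\[
\frac{\lambda_M}{2M}\le\frac1{d_1+d_2}\Big(\frac{K_2-K_1}{d_2}-\frac{K_1-K_0}{d_1}\Big)=\cO_p\Big(\frac1M\Big).
\]
This contradicts $\lambda_M\to\infty$.
\end{proof}

\end{document}
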